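# Atomic Timing within an Absolute Factor of the Least Allan Variance at All Averaging Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked clock can be steered to minimize its Allan variance at any one averaging time, but the minimizing strategy changes with that time. We show that this conflict costs at most an absolute factor. For any clock noise with finite second moments and any flow of information, one real-time strategy has an Allan deviation at most 472 times the least achievable value at every averaging time. We assume that the joint law of noise and data is known, that steering is exact and unconstrained, and that steering does not alter the information. No stationarity, Gaussianity or spectral condition is needed, so delays, link failures and satellite outages are covered. The factor cannot be replaced by 4. For stationary models, we determine exactly which upper bounds on the Allan variance curve can be met. For independent two-state clocks on a connected network with bounded delays and no external reference, the factor 472 is achieved together with synchronization in time-averaged mean square. The proof reduces steering to the continuation of a sequence from a half-line, and solves that problem with the corona theorem.

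## 1 Introduction

### 1.1 Background

The stability of a clock is specified by a curve: its Allan variance (AVAR) as a function of the averaging time [4]. A timing network must serve the whole curve with one steering signal per clock.

Chen, Kawaguchi, Yano, Hanado and Ishizaki [1] treat two points of this curve with two control layers. Distributed control drives the clocks to the weighted mean that is best over a short period. A supervisor anchors this mean to a Global Navigation Satellite System (GNSS) or, during an outage, moves it to the weighted mean that is best over a long period. Degrading GNSS signals and changing topologies are left for future work.

The underlying question, posed as Q4 in [2], is whether one time scale can be optimal in both the short and the long term. We study it in the following strong form.

I. **Stability at All Averaging Times:** At each averaging time, a clock should be comparable to the best strategy, linear or nonlinear, designed for that averaging time alone.

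II. **Synchronization:** The clocks of the network should stay together.

### 1.2 Proposed Timing Strategy

When new data arrive, a clock revises the estimates of its own past errors. Past readings cannot be changed, but future corrections can. The proposed strategy continues each revision into the future so that, for every step size, the energy of its second differences grows by at most a fixed factor.

Assume a known joint law, finite second moments, exact unconstrained steering, and information unaffected by steering. We obtain the following results.

- One strategy meets Requirement I within a factor of 472 in Allan deviation, whatever the noise and the information pattern (Theorem 2). This is the main result.
- For stationary models, an explicit family of inequalities describes all achievable bounds on the AVAR curve (Theorem 1).
- The best absolute factor exceeds 4 (Theorem 3).
- Time-invariant linear combinations of smoothed estimates, with bounded coefficients that ignore the model, lose a worst-case factor of order at least $n$ over the first $n$ averaging times (Theorem 4).
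- In the GNSS-free model of [1], with bounded delays and nonzero random walk frequency noise, Requirement II holds in time-averaged mean square with the same factor (Theorem 5).

The number 472 is a worst-case bound and too large to be a design figure. Its significance is that it depends on nothing. Theorem 1 gives the exact factor for each stationary model.

### 1.3 Review of Related Studies

#### 1.3.1 Time Scale Generation

The closest studies are [1,2] and their extension to mixed ensembles [3]. They assume Gaussian state-space clocks and optimize the weights of an ensemble mean at a selected averaging time. Greenhall's Kalman-plus-weights algorithm [5], the multiscale algorithm of Percival and Senior [6], and the Wiener filter of Peca et al. [7] seek good stability over a wide range. The loss due to causality is discussed in [7], and trade-offs in steering are analyzed in [8]. To our knowledge, no earlier work gives a guarantee that is uniform over averaging times, noise laws and information patterns.

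#### 1.3.2 Causal Control and Function Theory

Minimum-variance control and spectral factorization [9] are classical, as is convex duality for multiple control objectives [10]. We use all three. Regret-optimal and competitive designs [11,12] compare a causal system with a noncausal one, and their optimal constants depend on the plant. Our competitors are causal, but there are infinitely many of them.

Continuation by reflection [13], combined with the theory of moduli of smoothness [14], controls the largest difference over all steps up to a given size. We need a bound for each individual step, which matters when a clock has periodic disturbances. For this we use Carleson's corona theorem [15], in the quantitative form of Treil and Wick [16].

Section 2 states the problem. Section 3 treats a single clock with arbitrary information, Section 4 treats the network, and Section 5 concludes.

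## 2 Problem Statement

### 2.1 Notations

We write $\mathbb D$ for the open unit disk, $|\cdot|$ for the Euclidean norm, and $\|X\|^2:=\mathbb E[X^2]$. Sequences defined for $k\ge1$ are set to zero for $k\le0$. The delay is $Sx[k]:=x[k-1]$, and

$$\|x\|_M^2:=\sum_{k\le M}\|x[k]\|^2,\qquad \|x\|_{\rm av}^2:=\limsup_{M\to\infty}\frac{\|x\|_M^2}{M}.$$

For a bounded analytic matrix function $G$ on $\mathbb D$, truncation and Parseval's identity give

$$\|G(S)x\|_M\le\|G\|_\infty\|x\|_M. \tag{1}$$

A *filter* is a real polynomial without zeros in $\mathbb D$. The Allan filters are $a_m(z):=(1-z^m)^2$ for $m\ge1$.

### 2.2 System Modeling

A *clock model* consists of square-integrable random variables $h[k]$ and increasing $\sigma$-fields $\mathcal F_k$, for $k\ge1$. Here $h[k]$ is the free-running reading deviation at time $k\tau$, and $\mathcal F_k$ is the information available for setting that reading. Let $P_k:=\mathbb E[\,\cdot\,|\mathcal F_k]$. A *strategy* is a steered deviation

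$$x[k]=h[k]+c[k],\qquad c[k]\in\operatorname{im}P_k .$$

It may depend on the joint law, and its memory and computation are unrestricted. The information $\mathcal F_k$ does not depend on the strategy.

The system in [1] has this form. There, the frequency input $u[k]=(c[k+1]-2c[k]+c[k-1])/\tau$ realizes any correction $c[k+1]$ computed from data available at time $k$. Neighbors that report their corrections can subtract them from the measured differences. Delays, lost messages and GNSS outages only change $\mathcal F_k$.

### 2.3 The Allan Variance

The AVAR of a strategy is the long-run expectation of the usual overlapping estimator:

$$\sigma_{\sf A}^2(m\tau;x):=\frac{\|a_m(S)x\|_{\rm av}^2}{2(m\tau)^2}.$$

For a filter $\varphi$, define

$$V_M(\varphi):=\sum_{k=1}^M\|(I-P_k)\varphi(S)h[k]\|^2,\qquad V(\varphi):=\limsup_{M\to\infty}\frac{V_M(\varphi)}M .$$

Since $\varphi(S)c[k]\in\operatorname{im}P_k$, every strategy satisfies

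$$\|\varphi(S)x\|_M^2\ge V_M(\varphi). \tag{2}$$

Equality holds for the minimum-variance rule $\varphi(S)c[k]=-P_k\varphi(S)h[k]$, which can be solved recursively because $\varphi(0)\ne0$. The least AVAR at $m\tau$ is therefore

$$\sigma_*^2(m\tau):=\min_x\sigma_{\sf A}^2(m\tau;x)=\frac{V(a_m)}{2(m\tau)^2}.$$

### 2.4 Problem Statement

**Stability at All Averaging Times:** Find a constant $C$ such that every clock model has a strategy with

$$\sigma_{\sf A}^2(m\tau;x)\le C\,\sigma_*^2(m\tau),\qquad\forall m\ge1. \tag{3}$$

**Synchronization:** For a network, achieve (3) at every clock together with $\|x_i-x_j\|_{\rm av}<\infty$ for all pairs.

## 3 Clock-Level Steering over All Averaging Times

### 3.1 Spectral Factors and Continuation

Let $\Phi$ be a countable family of filters. A *weight* $\mu$ is a nonzero, nonnegative, finitely supported function on $\Phi$. By the Fejér–Riesz theorem, there is a filter $F_\mu$, unique up to sign, with

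$$|F_\mu(z)|^2=\sum_\varphi\mu_\varphi|\varphi(z)|^2,\qquad |z|=1 .$$

The column $g_\mu:=\operatorname{col}(\sqrt{\mu_\varphi}\,\varphi/F_\mu)$ is rational and has unit norm on the circle. It has neither poles nor zeros in the closed disk. Define

$$\kappa(\Phi):=\sup_{\mu,\ \lambda\in\mathbb D}|g_\mu(\lambda)|^{-2}=\sup_{\mu,\ \lambda\in\mathbb D}\frac{|F_\mu(\lambda)|^2}{\sum_\varphi\mu_\varphi|\varphi(\lambda)|^2}. \tag{4}$$

We use the following case of [16, Theorem 0.6].

**Corona Theorem (Treil and Wick).** Let $g$ be a bounded analytic column on $\mathbb D$, bounded away from zero, with $|g|=1$ on the circle. Let $\Pi:=gg^*/|g|^2$. Suppose that a subharmonic function $\vartheta$ satisfies $0\le\vartheta\le K$ and $\partial\bar\partial\vartheta\ge\|\partial\Pi\|^2$. Then there is an analytic row $G$ with $Gg=1$ and

$$\|G\|_\infty\le1+2\sqrt{(Ke^{K+1}+1)Ke^{K+1}}.$$

**Lemma 1.** Suppose that $|g_\mu|^{-2}\le\kappa$ on $\mathbb D$, and let $C(\kappa):=(2+2e\kappa\log\kappa)^2$. Then every Hilbert space valued sequence with $\|f\|_M<\infty$ satisfies

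$$\|F_\mu(S)f\|_M^2\le C(\kappa)\sum_\varphi\mu_\varphi\|\varphi(S)f\|_M^2 .$$

**Proof.** For $g=g_\mu$, we have $\partial\Pi=(I-\Pi)g'g^*/|g|^2$. Hence

$$\|\partial\Pi\|^2=\frac{|g|^2|g'|^2-|g^*g'|^2}{|g|^4}=\partial\bar\partial\log|g|^2 .$$

Apply the corona theorem with $\vartheta=\log(\kappa|g|^2)$ and $K=\log\kappa$. It gives $\|G\|_\infty^2\le C(\kappa)$. Averaging $G(z)$ with $\overline{G(\bar z)}$ makes its coefficients real. Since $F_\mu=\sum_\varphi G_\varphi\sqrt{\mu_\varphi}\,\varphi$, the claim follows from (1). $\square$

The spectral factor also gives a lower bound for all strategies.

**Lemma 2.** For every strategy $x$ and every weight $\mu$,

$$V(F_\mu)\le\sum_\varphi\mu_\varphi\|\varphi(S)x\|_{\rm av}^2 .$$

**Proof.** Denote the right side by $\beta$, which we may assume finite. For $v:=F_\mu(S)x$, we have $\|g_\mu(S)v\|_M^2\le(\beta+o(1))M$. Lemma 1, with $\kappa$ the maximum of $|g_\mu|^{-2}$ on the closed disk, gives $\|v\|_M^2=O(M)$.

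Feed $g_\mu$ with $v$ truncated after time $M$, and let $Z_M$ be the output energy after time $M$. Since $g_\mu$ preserves energy,

$$\|v\|_M^2=\|g_\mu(S)v\|_M^2+Z_M .$$

The coefficients of $g_\mu$ decay exponentially, so $Z_M\le K\sum_{k\le M}\rho^{M-k}\|v[k]\|^2$ for some $K$ and $\rho<1$. Thus $\sum_{n\le2M}Z_n=O(M)$. For fixed $\varepsilon\in(0,1)$, some $n\in[M,(1+\varepsilon)M]$ therefore has $Z_n=O(1/\varepsilon)$. By (2),

$$V_M(F_\mu)\le\|v\|_n^2\le(\beta+o(1))(1+\varepsilon)M+O(1/\varepsilon).$$

Divide by $M$, let $M\to\infty$, and then let $\varepsilon\to0$. $\square$

The next lemma converts bounds for weighted sums into simultaneous bounds.

**Lemma 3.** Let $\{f[k]\}_{k<0}$ be square summable in a Hilbert space. Let $b_\varphi$ be real numbers such that

$$\sum_{k<0}\|F_\mu(S)f[k]\|^2\le\sum_\varphi\mu_\varphi b_\varphi\quad\text{for every weight }\mu .$$

Then $f$ has a continuation to $\mathbb Z$, with values in the closed span of its given values, such that

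$$E_\varphi(f):=\sum_{k\in\mathbb Z}\|\varphi(S)f[k]\|^2\le b_\varphi,\qquad\forall\varphi\in\Phi .$$

**Proof.** We first record a compactness property. Suppose that $E_{\varphi_0}$ is bounded along a sequence of continuations, for one filter $\varphi_0$. Since $\varphi_0(0)\ne0$, induction shows that their values at each $k$ are bounded. A subsequence then converges weakly at every $k$, and each $E_\varphi$ is lower semicontinuous under this convergence.

Let $\Phi$ be finite. Let $\mathcal B\subset[0,\infty)^\Phi$ consist of the vectors that dominate $(E_\varphi(f))_\varphi$ for some continuation. This set is convex, closed and upward closed.

For a strictly positive weight $\mu$, continue $f$ by the recursion $F_\mu(S)f[k]=0$ for $k\ge0$. Then $F_\mu(S)f$ is square summable, and applying $g_\mu$ to it gives

$$\sum_\varphi\mu_\varphi E_\varphi(f)=\sum_{k<0}\|F_\mu(S)f[k]\|^2\le\mu^{\sf T}b. \tag{5}$$

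In particular, $\mathcal B$ is nonempty. If $b\notin\mathcal B$, separation gives $\mu$ with $\mu^{\sf T}b<\inf_{\beta\in\mathcal B}\mu^{\sf T}\beta$. Upward closedness forces $\mu\ge0$. Adding a small positive constant to every entry of $\mu$ preserves the strict inequality, which contradicts (5).

For countable $\Phi$, exhaust it by finite subfamilies and use the compactness property. $\square$

### 3.2 Achievable Allan Variance Curves

Call a model *stationary* if the filtration extends to $k\in\mathbb Z$ and there are a unitary time shift $U$ and a sequence $d[k]=U^kd[0]$ such that

$$P_{k+1}=UP_kU^{-1}\quad(k\in\mathbb Z),\qquad a_1(S)h[k]=d[k]\quad(k\ge3).$$

Only the second differences of the reading need to be stationary.

**Theorem 1.** Consider a stationary model and real numbers $b_m$, $m\ge1$. A strategy with

$$\sigma_{\sf A}^2(m\tau;x)\le\frac{b_m}{2(m\tau)^2},\qquad\forall m\ge1,$$

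exists if and only if $V(F_\mu)\le\sum_m\mu_mb_m$ for every weight $\mu$ on the Allan filters.

**Proof.** Necessity is Lemma 2. For sufficiency, let $D_j:=P_j-P_{j-1}$ and $P_\infty:=\lim_{j\to\infty}P_j$. Put $f[k]:=D_0d[k]$ for $k<0$. This sequence is square summable because $\|f[-j]\|=\|D_jd[0]\|$.

For every filter $\psi$, orthogonality gives

$$V(a_1\psi)=\|(I-P_0)\psi(S)d[0]\|^2=W(\psi)+\sum_{k<0}\|\psi(S)f[k]\|^2,$$

where $W(\psi):=\|(I-P_\infty)\psi(S)d[0]\|^2$. The quantity $W(\psi)$ is the integral of $|\psi|^2$ against the spectral measure of $(I-P_\infty)d$.

The filters $\psi_m:=a_m/a_1$ have spectral factor $F_\mu/a_1$, so $W(F_\mu/a_1)=\sum_m\mu_mW(\psi_m)$. Lemma 3 therefore gives a continuation in $\operatorname{im}D_0$ with $E_{\psi_m}(f)\le b_m-W(\psi_m)$. It is square summable because $\psi_1=1$. Define

$$\xi[k]:=(I-P_k)d[k]+\sum_{j\le k}U^jf[k-j]=(I-P_\infty)d[k]+\sum_{j\in\mathbb Z}U^jf[k-j].$$

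The first expression shows that $\xi[k]-d[k]\in\operatorname{im}P_k$. Hence $a_1(S)c[k]=\xi[k]-d[k]$, for $k\ge1$, defines a strategy. The second expression is an orthogonal sum, so for $k>2m$,

$$\|a_m(S)x[k]\|^2=\|\psi_m(S)\xi[k]\|^2=W(\psi_m)+E_{\psi_m}(f)\le b_m.\qquad\square$$

In particular, if all $V(a_m)$ are positive, the best constant in (3) for a given stationary model is

$$\sup_\mu\frac{V(F_\mu)}{\sum_m\mu_mV(a_m)}.$$

### 3.3 Simultaneous Bound for Arbitrary Models

We now drop stationarity. The key property of the Allan filters is that (4) is bounded over all weights. We include the filters for time error and time interval error, and set

$$\Phi_{\sf A}:=\{1\}\cup\{1-z^m,\ a_m:m\ge1\}.$$

**Lemma 4.** $\kappa(\Phi_{\sf A})\le132/5$.

**Proof.** By continuity, it suffices to consider $\lambda=e^{-\varepsilon+i\theta}$ with $\varepsilon>0$. The function

$$H(s):=\frac{12}{(s+2)(s+3)}\,F_\mu(e^{i\theta-\varepsilon s})$$

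is bounded and analytic on $\operatorname{Re}s\ge0$, and $H(1)=F_\mu(\lambda)$. Write $\zeta:=e^{i\theta-i\varepsilon\omega}$. The Poisson formula and the Cauchy–Schwarz inequality give

$$|F_\mu(\lambda)|^2\le\sum_\varphi\mu_\varphi\int_{\mathbb R}|\varphi(\zeta)|^2p(\omega)\,d\omega,\qquad p(\omega):=\frac{144}{\pi(1+\omega^2)(4+\omega^2)(9+\omega^2)}. \tag{6}$$

It remains to bound each integral by $\frac{132}5|\varphi(\lambda)|^2$. Partial fractions yield, for $t\ge0$,

$$R(t):=\int\cos(\omega t)\,p(\omega)\,d\omega=\tfrac65\bigl(5e^{-t}-4e^{-2t}+e^{-3t}\bigr).$$

For $\varphi=1$, the integral is $R(0)=12/5$. For the other filters, put $t:=m\varepsilon$, $\rho:=e^{-t}$ and $\chi:=1-\cos m\theta\ge0$, so that

$$|1-\lambda^m|^2=(1-\rho)^2+2\rho\chi .$$

For $\varphi=1-z^m$, the integral is

$$2R(0)-2R(t)\cos m\theta=\tfrac{12}5\bigl[(1-\rho)^2(2-\rho)+\rho\chi(5-4\rho+\rho^2)\bigr]\le6|1-\lambda^m|^2 .$$

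For $\varphi=a_m$, it is $6R(0)-8R(t)\cos m\theta+2R(2t)\cos2m\theta$, which equals

$$\tfrac{12}5\Bigl[(1-\rho)^4(6+4\rho+\rho^2)+4\rho\chi(1-\rho)^2(5+\rho-2\rho^2-\rho^3)+2\rho^2\chi^2(5-4\rho^2+\rho^4)\Bigr].$$

Compare the bracket term by term with

$$|a_m(\lambda)|^2=(1-\rho)^4+4\rho\chi(1-\rho)^2+4\rho^2\chi^2 .$$

The three ratios are at most $11$, $6$ and $5/2$. This proves the claim. $\square$

Requirement I is now met as follows.

**Theorem 2.** Let $\Phi$ be a countable family of filters with $\kappa(\Phi)\le\kappa<\infty$. Every clock model of Section 2.2 has a strategy such that

$$\|\varphi(S)x\|_M^2\le C(\kappa)\,V_M(\varphi),\qquad\forall\varphi\in\Phi,\quad\forall M\ge1. \tag{7}$$

For $\Phi_{\sf A}$, the constant can be taken to be $472^2$. In particular,

$$\sigma_{\sf A}(m\tau;x)\le472\,\sigma_*(m\tau),\qquad\forall m\ge1 .$$

**Proof.** Put $D_1:=P_1$ and $D_j:=P_j-P_{j-1}$ for $j\ge2$. The revision of the past made at time $j$ is the finitely supported sequence

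$$f_j[k]:=D_jh[k],\qquad k<j .$$

By Lemmas 1 and 3, with the origin moved to $j$, it has a continuation in $\operatorname{im}D_j$ such that

$$\sum_{k\in\mathbb Z}\|\varphi(S)f_j[k]\|^2\le C(\kappa)\sum_{k<j}\|\varphi(S)f_j[k]\|^2,\qquad\forall\varphi\in\Phi. \tag{8}$$

We apply the correction

$$c[k]:=-P_kh[k]+\sum_{j=1}^kf_j[k]\ \in\operatorname{im}P_k. \tag{9}$$

For every $k\le M$, the steered deviation is then the orthogonal sum

$$x[k]=(I-P_M)h[k]+\sum_{j=1}^Mf_j[k].$$

With $W_M:=\|(I-P_M)\varphi(S)h\|_M^2$, it follows that

$$\|\varphi(S)x\|_M^2=W_M+\sum_{j=1}^M\sum_{k\le M}\|\varphi(S)f_j[k]\|^2 .$$

On the other hand, $I-P_k=(I-P_M)+\sum_{k<j\le M}D_j$ gives

$$V_M(\varphi)=W_M+\sum_{j=1}^M\sum_{k<j}\|\varphi(S)f_j[k]\|^2 .$$

Comparing these identities by (8) proves (7). Finally, Lemma 4 allows $\kappa=132/5$, for which $2+2e\kappa\log\kappa<472$. $\square$

Each continued value $f_j[k]$ is a linear combination of the revisions made at time $j$, with deterministic coefficients that depend only on the law. In a linear Gaussian model, these revisions come from a Kalman smoother, and (9) is a linear controller.

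**Remark.** Other standard stability measures can be included at the cost of a larger absolute constant. Let $\Phi_n$ consist of the filters $(1-z)^{-1}\prod_{l=1}^r(1-z^{m_l})$ with $1\le r\le n$. Then $\kappa(\Phi_n)\le16^n$.

Indeed, the common factor $(1-z)^{-1}$ does not affect (4) and may be dropped. In the notation of Lemma 4, $|\zeta^m-\lambda^m|\le|1+i\omega|(1-\rho)$, so $|1-\zeta^m|\le2|1+i\omega|\,|1-\lambda^m|$. Repeating (6) with the multiplier $(2/(s+1))^n$ gives the bound. The family $\Phi_4$ covers the Allan, modified Allan, time and Hadamard variances together.

### 3.4 Limits of Simultaneous Optimality

Let $e[k]$, $k\in\mathbb Z$, be independent complex variables with independent standard normal real and imaginary parts. For $\lambda\in\mathbb D$ and $\gamma:=\sqrt{1-|\lambda|^2}$, consider the stationary Gaussian model

$$h[k]=\gamma\operatorname{Re}\sum_{t\ge0}\lambda^te[k+1+t],\qquad\mathcal F_k=\sigma(e[j]:j\le k). \tag{10}$$

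It describes a phase disturbance that is revealed gradually. For $k>\deg\varphi$,

$$(I-P_k)\varphi(S)h[k]=\gamma\operatorname{Re}\Bigl[\varphi(\lambda)\sum_{t\ge0}\lambda^te[k+1+t]\Bigr],$$

so $V(\varphi)=|\varphi(\lambda)|^2$. These models show that the hypothesis of Theorem 2 is necessary.

**Theorem 3.** Suppose that each model (10) has a strategy with $\|\varphi(S)x\|_{\rm av}^2\le CV(\varphi)$ for all $\varphi\in\Phi$. Then $C\ge\kappa(\Phi)$. In particular, any absolute constant in (3) satisfies

$$C\ge\tfrac3{11}(5+2\sqrt2)^2>16 .$$

**Proof.** Lemma 2 gives $|F_\mu(\lambda)|^2\le C\sum_\varphi\mu_\varphi|\varphi(\lambda)|^2$, which is the first claim.

For the Allan filters, take $\lambda=e^{-\varepsilon}$, $\mu_1=1$, and $\mu_m=8\varepsilon^4/(3n)$ for $n<m\le2n$, with all other entries zero. As $n\to\infty$,

$$|F_\mu(\zeta)|^2\to|1-\zeta|^4+16\varepsilon^4\quad(|\zeta|=1,\ \zeta\ne\pm1),\qquad\sum_m\mu_m|a_m(\lambda)|^2\to(1-\lambda)^4+\tfrac83\varepsilon^4 .$$

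Since the polynomial $F_\mu$ has no zeros in $\mathbb D$,

$$\log|F_\mu(\lambda)|^2=\int\frac{\log|F_\mu(e^{-i\varepsilon\omega})|^2}{\pi(1+\omega^2)}\,d\omega .$$

Apply Fatou's lemma as $n\to\infty$, using $|F_\mu(\zeta)|^2\ge|1-\zeta|^4$. Then normalize by $\varepsilon^4$ and apply it again as $\varepsilon\to0$. This gives

$$\log\frac{11C}3\ge\int\frac{\log(\omega^4+16)}{\pi(1+\omega^2)}\,d\omega=2\log(5+2\sqrt2).$$

The last equality is the Poisson formula at $s=1$ for $s^2+2\sqrt2s+4$, whose squared modulus at $s=i\omega$ is $\omega^4+16$. $\square$

**Illustrative Example:** A conflict already occurs for a noisy two-state clock measured exactly against an ideal anchor. Steering acts one step later, so $\mathcal F_k=\sigma(h[j]:j<k)$ and $V(\varphi)=\varphi(0)^2V(1)$. The strategy $x[k]=(I-P_k)h[k]$ has uncorrelated values, and hence satisfies (3) with $C=6$.

Conversely, take $\mu_1=\varepsilon$ and $\mu_m=1/n$ for $n<m\le2n$. Jensen's formula and Fatou's lemma give $\liminf_nF_\mu(0)^2\ge6$, so Lemma 2 forces $C\ge6/(1+\varepsilon)$. The best constant for this clock is exactly 6.

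One might hope to choose the coefficients in (9) once for all models. Consider the fixed linear rules

$$c[k]=\sum_{j,l=1}^k\alpha_{k-j,\,k-l}\,P_jh[l], \tag{11}$$

where the real coefficients do not depend on the model and $\sup_t|\alpha_{0,t}|<\infty$. The conditional expectations still use the true law.

**Theorem 4.** For every rule (11) and every $n\ge2$, there are a model (10) and an index $m\le n$ with

$$\sigma_{\sf A}(m\tau;x)\ge\Bigl(\frac n{54}-1\Bigr)\sigma_*(m\tau).$$

**Proof.** In (10), we have $D_kh[k]=0$ and $D_kh[k-t]=\gamma\operatorname{Re}(\lambda^{t-1}e[k])$ for $1\le t<k$. Put $A_k(\lambda):=\sum_{t=1}^{k-1}\alpha_{0,t}\lambda^t$. For $k>2m$ and $\lambda\ne0$,

$$D_ka_m(S)x[k]=\gamma\operatorname{Re}\bigl[\lambda^{-1}\bigl(A_k(\lambda)+a_m(\lambda)-1\bigr)e[k]\bigr].$$

The functions $A_k$ converge in $\mathbb D$ to an analytic function $A$ with $A(0)=0$. Therefore,

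$$\frac{\sigma_{\sf A}(m\tau;x)}{\sigma_*(m\tau)}\ge\frac{\gamma\,|A(\lambda)-1|}{|a_m(\lambda)|}-1 .$$

By the maximum principle, some $\lambda$ with $|\lambda|=1-n^{-2}$ has $|A(\lambda)-1|\ge1$. For this $\lambda$, we have $\gamma\ge1/n$. Dirichlet's approximation theorem gives $m\le n$ with $|1-\lambda^m|\le(2\pi+1)/n$, so $|a_m(\lambda)|<54/n^2$. $\square$

## 4 Network-Level Timing

Consider $N$ clocks with deviations $h_i$ and local information $\mathcal F_{i,k}$. Write $V_i$ and $\sigma_{*,i}$ for the corresponding optimal values.

### 4.1 Anchoring in Normal Operation

**Corollary 1.** There are local strategies such that, for all $i$ and $m$,

$$\sigma_{\sf A}(m\tau;x_i)\le472\,\sigma_{*,i}(m\tau),\qquad\|x_i\|_{\rm av}\le472\sqrt{V_i(1)} .$$

If the anchors allow every clock a finite long-run mean-square time error, these strategies also synchronize the network.

**Proof.** Apply Theorem 2 with $\Phi_{\sf A}$ at each clock. The last hypothesis means that every $V_i(1)$ is finite, and $\|x_i-x_j\|_{\rm av}\le\|x_i\|_{\rm av}+\|x_j\|_{\rm av}$. $\square$

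No separate switching rule is needed when anchors are lost or recovered, because their availability is part of $\mathcal F_{i,k}$.

### 4.2 Synchronization in Emergency Operation

Without anchors, the time error diverges, and synchronization needs a separate argument. We use the model of [1].

Each $h_i$ is the sum of a deterministic affine function, a Brownian motion scaled by $\sigma_{i1}$, and an integrated Brownian motion scaled by $\sigma_{i2}>0$. The edges of a connected graph provide measurements $y_{ij}=h_j-h_i+w_{ij}$, with white Gaussian noise $w_{ij}$. All noises are independent.

We assume that $\mathcal F_{i,k}$ is contained in the $\sigma$-field generated by all measurements, and that it contains those taken up to time $k-\ell$, for some fixed $\ell\ge1$. Relaying data between neighbors with bounded delay is sufficient. Let

$$r:=\sum_jq_jh_j,\qquad q_j:=b\,\sigma_{j2}^{-2},\qquad b:=\Bigl(\sum_j\sigma_{j2}^{-2}\Bigr)^{-1}.$$

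This is the ensemble mean with the long-term optimal weights of [1].

**Theorem 5.** Under these assumptions, there are local strategies such that

$$\|x_i-r\|_{\rm av}<\infty,\qquad\sigma_{\sf A}(m\tau;x_i)\le472\,\sigma_{*,i}(m\tau),\qquad\forall i,\quad\forall m\ge1 .$$

**Proof.** Fix $i$, put $C:=472^2$, and omit the argument $S$.

*Removing the common noise.* Let $\nu$ be the integrated Brownian part of $r$, and set $h_j':=h_j-\nu$. Since $q_j\sigma_{j2}^2=b=\sum_lq_l^2\sigma_{l2}^2$, the Gaussian process $\nu$ is uncorrelated with all $h_j'$ and all measurement noises. It is thus independent of them jointly. The measurements are functions of these processes, so every correction satisfies

$$\|a_m(h_i+c)\|_{\rm av}^2=N_m+\|a_m(h_i'+c)\|_{\rm av}^2,\qquad N_m:=\tfrac23b(m\tau)^3 .$$

Hence $V_i(a_m)=N_m+V'(a_m)$, where $V'$ refers to $h_i'$ with the same information. As $C\ge2$, it suffices to find a correction with $\|h_i+c-r\|_{\rm av}<\infty$ and

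$$\|a_m(h_i'+c)\|_{\rm av}^2\le CV'(a_m)+N_m,\qquad\forall m\ge1. \tag{12}$$

*A synchronizing correction.* By connectedness, $r-h_i$ is a linear combination of edge differences. The same combination $v$ of measurements equals $r-h_i$ plus white noise. Put

$$c^0[k]:=(\ell+1)v[k-\ell]-\ell\,v[k-\ell-1].$$

The polynomial $1-(\ell+1)z^\ell+\ell z^{\ell+1}$ is divisible by $a_1$, and $a_1(r-h_i)$ has bounded second moments. Thus $\|h_i+c^0-r\|_{\rm av}<\infty$. Since $r-\nu$ is an affine function plus a Brownian motion, we also have $\|a_m(h_i'+c^0)\|_{\rm av}^2=O(m)$. In particular, $V'(a_m)=O(m)$.

*Blending.* Let $c^1$ be the correction that Theorem 2 gives for $h_i'$, and put $\delta:=c^1-c^0$. The preceding bounds give $\|a_m\delta\|_{\rm av}\le K\sqrt m$ for some $K$. For $0<\rho<1$, define

$$B(z):=\frac{1-z}{1-\rho z},\qquad c:=c^0+B^2\delta=c^1-(1-B^2)\delta .$$

This correction is causal. It synchronizes because $\|B^2\delta\|_{\rm av}\le(1-\rho)^{-2}\|a_1\delta\|_{\rm av}<\infty$.

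Let $\eta_m:=\|a_m(1-B^2)\delta\|_{\rm av}$. On $\mathbb D$,

$$|1-B^2|\le3,\qquad|(1-z)(1-B^2)|\le6(1-\rho).$$

The first bound gives $\eta_m\le3K\sqrt m$. For every $n$, there is a polynomial $p_n$ with $1=a_n/(n^2a_1)+(1-z)p_n$, so

$$\eta_1\le3Kn^{-3/2}+6(1-\rho)K\|p_n\|_\infty .$$

Hence $\eta_1\to0$ as $\rho\to1$, and $\eta_m\le m^2\eta_1\to0$ for each fixed $m$. Finally,

$$\|a_m(h_i'+c)\|_{\rm av}^2\le CV'(a_m)+2\sqrt{CV'(a_m)}\,\eta_m+\eta_m^2 .$$

The last two terms are $O(m)$ uniformly in $\rho$, so their sum is at most $N_m$ for all large $m$. For the finitely many remaining $m$, the same holds once $\rho$ is close enough to 1. This proves (12). $\square$

## 5 Conclusion

For a known law, finite second moments, exact unconstrained steering and information unaffected by steering, one real-time strategy comes within an absolute factor of the least Allan variance at every averaging time. The best such factor in Allan deviation lies between 4 and 472. In the GNSS-free two-state network with bounded delays, the bound 472 is compatible with synchronization in time-averaged mean square.

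We have not determined the best constant. Most of the gap arises in the corona estimate, since the quantity (4) for the Allan filters lies between 16 and 26.4. It also remains open whether the same guarantee holds with limited controller memory, or when the law must be learned from data.

## References

[1] J. Chen, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki. Hierarchical distributed architecture for the least Allan variance atomic timing. arXiv:2504.16413, 2025.

[2] T. Ishizaki, T. Kawaguchi, Y. Yano, and Y. Hanado. Explicit ensemble mean clock synchronization for optimal atomic time scale generation. *Metrologia*, 63(2):025010, 2026. arXiv:2504.15540.

[3] P. Dey, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki. Explicit ensemble mean synchronization for time scale generation with mixed atomic clock ensembles. arXiv:2605.24419, 2026.

[4] D. W. Allan. Statistics of atomic frequency standards. *Proceedings of the IEEE*, 54(2):221–230, 1966.

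[5] C. A. Greenhall. Kalman plus weights: A time scale algorithm. In *Precise Time and Time Interval Meeting*, 2001.

[6] D. B. Percival and K. L. Senior. A wavelet-based multiscale ensemble time-scale algorithm. *IEEE Transactions on Ultrasonics, Ferroelectrics, and Frequency Control*, 59, 2012.

[7] M. Peca, V. Michálek, and M. Vacek. Clock composition by Wiener filtering illustrated on two atomic clocks. In *European Frequency and Time Forum*, 2013.

[8] D. Matsakis. The effects of proportional steering strategies on the behavior of controlled clocks. *Metrologia*, 56, 2019.

[9] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[10] S. Boyd and C. Barratt. *Linear Controller Design: Limits of Performance*. Prentice Hall, 1991.

[11] O. Sabag and B. Hassibi. Regret-optimal filtering for prediction and estimation. arXiv:2101.10357, 2021.

[12] O. Sabag, S. Lale, and B. Hassibi. Optimal competitive-ratio control. arXiv:2206.01782, 2022.

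[13] M. R. Hestenes. Extension of the range of a differentiable function. *Duke Mathematical Journal*, 8:183–192, 1941.

[14] H. Johnen and K. Scherer. On the equivalence of the K-functional and moduli of continuity and some applications. In *Lecture Notes in Mathematics* 571. Springer, 1977.

[15] L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics*, 76:547–559, 1962.

[16] S. Treil and B. D. Wick. Analytic projections, corona problem and geometry of holomorphic vector bundles. *Journal of the American Mathematical Society*, 22:55–76, 2009. Theorem numbering follows arXiv:math/0702756.
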